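\documentclass[final,3p,times,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\ew}{\text{E}}
\newcommand{\Var}{\text{Var}}
\newcommand{\toD}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{A short proof of asymptotic normality for a variance-based change test on a regular grid with i.i.d.\ noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"orz and Fried test for a constant mean on a regular grid by means of the variance of block means. For i.i.d.\ noise and equal blocks of growing size and number, we give a short proof that their statistic is asymptotically normal under the hypothesis. One algebraic identity and a quantile coupling reduce the claim to the classical central limit theorem for a single i.i.d.\ sequence. Neither a limit theorem for triangular arrays nor an inequality for higher moments of sums is needed. The proof requires four moments instead of $4+\varepsilon$, and a variance estimator with error $o_P(B^{-1/2})$, where $B$ is the number of blocks. This is weaker than the rate used in the original proof, and we show that consistency of the estimator alone is not enough. If the sample variance is used, two moments suffice. We also shorten the proof that the test is consistent.
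\end{abstract}

\end{frontmatter}

\section{Introduction}

Whether the mean of an image is homogeneous is a basic question in remote sensing and industrial inspection. A simple model for such data is
\begin{align}\label{eq-model}
  X_{i,j} = \mu\left(\frac{i}{n}, \frac{j}{m}\right) + Y_{i,j}, \quad 1 \leq i \leq n, \; 1 \leq j \leq m,
\end{align}
where the noise variables $Y_{i,j}$ are i.i.d.\ with mean $0$ and variance $\sigma^2 \in (0,\infty)$, and their law does not depend on $n$ and $m$. Adapting a method of \citet{schmidt} for time series, \citet{GF} cut the grid into blocks and reject the hypothesis of a constant $\mu$ if the block means vary too much. Their main result (Theorem~2) is the asymptotic normality of the standardized variance of the block means under the hypothesis, given $4+\varepsilon$ moments. They bound moments of the block sums by the Marcinkiewicz--Zygmund inequality, obtain the limit of their kurtosis by uniform integrability, verify Lyapunov's condition, and apply the central limit theorem (CLT) for triangular arrays.

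The statistic is that of a one-way analysis of variance with many groups, a setting studied by \citet{boos} and \citet{AA}. The closest work in this line is that of \citet{AP}, who also allow growing groups and use a projection to pass to independent within-group terms. \citet{dejong} and \citet{BGK} prove CLTs for general quadratic forms. In the latter paper, second moments suffice for forms with vanishing diagonal, and Proposition~\ref{prop-CLT} below is a special case of this kind. We therefore claim no novelty for the limit law or for the separation of the diagonal. Our contribution is a simpler proof. The complete proofs known to us pass through a CLT for triangular arrays or martingales and have to verify its conditions.

We avoid this step. Once its diagonal is removed, a squared standardized block sum has a second moment no larger than that of its limit law. By Fatou's lemma it can be coupled to this limit in $L^2$, and the CLT for one fixed i.i.d.\ sequence finishes the argument. The coupling is the one behind the distance of \citet{mallows}, and we use it as \citet{BF} do for the bootstrap of a mean. \citet{JS} and \citet{chin} use the same distance to prove the classical and the Lindeberg--Feller CLT, respectively, and \citet{xia} use Wasserstein distances to bound the size of the $F$-test in regression with random design. We need no result from these papers. Our tools are the classical CLT, the law of large numbers, the lemmas of Slutsky and Fatou, and the convergence of quantile functions.

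Section~\ref{sec-data} sets out the assumptions and the statistic. Section~\ref{sec-main} proves the limit theorem, explains why it needs a rate for the variance estimator, and treats the alternative. Section~\ref{sec-summary} concludes.

\section{Data situation and test statistic}\label{sec-data}

We work in model~(\ref{eq-model}) and test
$$\mathbb{H}_0: \mu \text{ is constant} \quad \text{against} \quad \mathbb{H}_1: \mu \text{ is not constant}.$$
The first assumption matters only under the alternative.

\begin{assumption}\label{as-mu}
The function $\mu:[0,1]^2 \to \mathbb{R}$ is bounded, and its points of discontinuity form a Lebesgue null set.
\end{assumption}

This includes the location functions of \citet{GF}, which are continuous up to shifts on finitely many regions with boundaries of measure zero. The blocks are the same as theirs.

\begin{assumption}\label{as-blocks}
The grid is tiled by $b_n \times b_m$ rectangular blocks of size $l_n \times l_m$, where $l_n = n^{s_1}$, $l_m = m^{s_2}$, $b_n = n/l_n$ and $b_m = m/l_m$ are integers and $s_1, s_2 \in (0,1)$ are fixed.
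\end{assumption}

Write $L = l_n l_m$ for the size of a block, $B = b_n b_m$ for the number of blocks and $N = nm = BL$. As $N \to \infty$, both $L \to \infty$ and $B \to \infty$. Under the hypothesis we use nothing else about their growth. Number the blocks $\mathcal{I}_1, \dots, \mathcal{I}_B$, let $\hat{\mu}_r$ be the mean of the observations in $\mathcal{I}_r$, and let $\bar{X}$ be the overall mean. Given an estimator $\hat{\sigma}^2$ of $\sigma^2$, the statistic of the \textbf{variance-based test} is
$$T^{Var}_{n,m} = \frac{1}{\sqrt{2B}} \left( \frac{Q}{\hat{\sigma}^2} - B + 1 \right), \qquad
Q = L \sum_{r=1}^B (\hat{\mu}_r - \bar{X})^2 = L\sum_{r=1}^B \hat{\mu}_r^2 - N \bar{X}^2.$$
The event $\hat{\sigma}^2 = 0$ has vanishing probability in all our statements, so the value assigned to the statistic there is irrelevant. The usual estimator is the sample variance $S^2 = (N-1)^{-1} \sum_{i,j} (X_{i,j} - \bar{X})^2$.

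\section{Asymptotics of the variance-based test}\label{sec-main}

\begin{theorem}\label{th-main}
Suppose that Assumption~\ref{as-blocks} and $\mathbb{H}_0$ hold, and let $nm \to \infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\ew(Y_{1,1}^4) < \infty$, then for every weakly consistent estimator $\hat{\sigma}^2$,
\begin{align}\label{eq-main}
  T^{Var}_{n,m} - \sqrt{\frac{B}{2}} \left( \frac{\sigma^2}{\hat{\sigma}^2} - 1 \right) \toD \mathcal{N}(0,1).
\end{align}
In particular, $T^{Var}_{n,m} \toD \mathcal{N}(0,1)$ whenever $\hat{\sigma}^2 - \sigma^2 = o_P(B^{-1/2})$.
\item If $\hat{\sigma}^2 = S^2$, then $T^{Var}_{n,m} \toD \mathcal{N}(0,1)$ with no moment condition beyond $0 < \sigma^2 < \infty$.
\end{enumerate}
\end{theorem}

\citet{GF} prove their Theorem~2 under $4+\varepsilon$ moments and for estimators with error $\mathcal{O}_P(N^{-1/2})$. Since $B/N = 1/L \to 0$, part~(a) contains this result. One version of their preprint states the rate only within the proof (Proposition~7) and words the theorem for any consistent estimator. That wording is too strong, see Remark~\ref{rem-rate}, and a revised version includes the rate in the theorem. Part~(b) covers the $t_3$ noise of their simulation study, which their theorem excludes.

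\subsection{Notation}

Under $\mathbb{H}_0$, neither $Q$ nor $S^2$ depends on the constant $\mu$. Dividing the data and $\hat{\sigma}$ by $\sigma$ does not change the statistic. For the proof of Theorem~\ref{th-main} we may thus take $\mu = 0$ and $\sigma = 1$. With bold letters for grid points, put
$$Z_r = \frac{1}{\sqrt{L}} \sum_{\bb{i} \in \mathcal{I}_r} Y_{\bb{i}}, \qquad
U_r = Z_r^2 - \frac{1}{L} \sum_{\bb{i} \in \mathcal{I}_r} Y_{\bb{i}}^2, \qquad
V = \frac{1}{N} \sum_{\bb{i}} Y_{\bb{i}}^2, \qquad
\bar{Y} = \frac{1}{N} \sum_{\bb{i}} Y_{\bb{i}}.$$
The variables $U_1, \dots, U_B$ are i.i.d.\ with a law that depends only on $L$, and $\ew(V) = \ew(N\bar{Y}^2) = 1$.

\subsection{Motivation}

For large blocks, $U_r$ is distributed approximately as $W = G^2 - 1$ with $G \sim \mathcal{N}(0,1)$, where $\ew(W) = 0$ and $\ew(W^2) = 2$. The classical CLT does not apply to $\sum_r U_r$ or $\sum_r Z_r^2$ directly, because the law of the summands changes with $L$. We therefore replace each $U_r$ by a copy of $W$. The replacement errors are independent and centered, so their sum divided by $\sqrt{B}$ has the same mean square as a single error. It is thus enough to look at one block.

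To construct the copies we use quantile functions $F^{-1}(t) = \inf\{x : F(x) \geq t\}$. If $\xi$ is uniform on $(0,1)$, then $F^{-1}(\xi)$ has distribution function $F$. If $F_L \to F$ weakly, then $F_L^{-1} \to F^{-1}$ at every continuity point of $F^{-1}$, hence almost everywhere \citep[Section~21.1]{vdV}.

\subsection{Proof of Theorem~\ref{th-main}}

\begin{proposition}\label{prop-CLT}
As $L \to \infty$ and $B \to \infty$, we have $(2B)^{-1/2} \sum_{r=1}^B U_r \toD \mathcal{N}(0,1)$.
\end{proposition}

\begin{proof}
By the classical CLT and the law of large numbers, $U_1 \toD W$. Moreover, $U_1$ is $2/L$ times the sum of the $\binom{L}{2}$ products $Y_{\bb{i}} Y_{\bb{j}}$ over unordered pairs of distinct points of $\mathcal{I}_1$. These products are centered and orthonormal, so
$$\ew(U_1) = 0, \qquad \ew(U_1^2) = \frac{4}{L^2} \binom{L}{2} \leq 2 = \ew(W^2).$$

Let $\xi_1, \xi_2, \dots$ be independent and uniform on $(0,1)$. Evaluate the quantile functions of $U_1$ and of $W$ at $\xi_r$, and call the results $U_r'$ and $W_r$. Then $(U_1', \dots, U_B')$ has the law of $(U_1, \dots, U_B)$, the $W_r$ form a fixed sequence of independent copies of $W$, and $U_1' \to W_1$ almost surely as $L \to \infty$. Fatou's lemma gives $\liminf \ew[(U_1' + W_1)^2] \geq 4\,\ew(W^2) = 8$. Since
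$$\ew[(U_1' - W_1)^2] + \ew[(U_1' + W_1)^2] = 2\,\ew(U_1^2) + 2\,\ew(W^2) \leq 8,$$
the first term on the left tends to $0$. The differences $U_r' - W_r$ are i.i.d.\ and centered, and therefore
$$\ew\left[ \left( \frac{1}{\sqrt{2B}} \sum_{r=1}^B U_r' - \frac{1}{\sqrt{2B}} \sum_{r=1}^B W_r \right)^2 \right] = \frac{1}{2}\, \ew[(U_1' - W_1)^2] \longrightarrow 0.$$
The classical CLT gives $(2B)^{-1/2} \sum_{r=1}^B W_r \toD \mathcal{N}(0,1)$, and Slutsky's lemma yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
We have $Q = \sum_r Z_r^2 - N\bar{Y}^2 = \sum_r U_r + BV - N\bar{Y}^2$. Hence, for every consistent $\hat{\sigma}^2$,
\begin{align}\label{eq-identity}
  T^{Var}_{n,m} - \sqrt{\frac{B}{2}} \left( \frac{V}{\hat{\sigma}^2} - 1 \right)
  = \frac{1}{\hat{\sigma}^2 \sqrt{2B}} \sum_{r=1}^B U_r + \frac{1 - N\bar{Y}^2/\hat{\sigma}^2}{\sqrt{2B}} \toD \mathcal{N}(0,1)
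\end{align}
by Proposition~\ref{prop-CLT}, $\ew(N\bar{Y}^2) = 1$ and Slutsky's lemma.

(a) Here $B\, \ew[(V-1)^2] = \Var(Y_{1,1}^2)/L \to 0$. So $V$ can be replaced by $1$ on the left of~(\ref{eq-identity}), which gives~(\ref{eq-main}).

(b) From $S^2 - V = (V - N\bar{Y}^2)/(N-1)$ we get $\sqrt{B}\, \ew|S^2 - V| \leq 2\sqrt{B}/(N-1) \to 0$. As $V \toP 1$, the estimator $S^2$ is consistent, and the term subtracted on the left of~(\ref{eq-identity}) tends to $0$ in probability.
\end{proof}

\begin{remark}\label{rem-rate}
The rate $o_P(B^{-1/2})$ in part~(a) cannot be dropped or relaxed to $\mathcal{O}_P(B^{-1/2})$, even for normal noise. Let $\ew(Y_{1,1}^4) < \infty$ and $\hat{\sigma}^2 = (1 + B^{-1/2}) S^2$. The two bounds in the last proof show that $S^2 - \sigma^2 = o_P(B^{-1/2})$. Thus $\hat{\sigma}^2$ is consistent with $\sqrt{B}\,(\sigma^2/\hat{\sigma}^2 - 1) \toP -1$, and~(\ref{eq-main}) gives $T^{Var}_{n,m} \toD \mathcal{N}(-1/\sqrt{2}, 1)$.
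\end{remark}

\subsection{Consistency under the alternative}

We return to general $\mu$ and $\sigma$. Let $\|\cdot\|$ be the norm of $L^2([0,1]^2)$ and put $D(g) = \|g - \int g\|$. Then $D$ is a seminorm with $D(g) \leq \|g\|$, and $D(g) = 0$ exactly if $g$ is constant almost everywhere. The next result contains Theorem~11 of \citet{GF}. Its proof does not require counting the blocks that meet the boundary of a change region.

\begin{theorem}\label{th-alt}
Suppose that Assumptions~\ref{as-mu} and~\ref{as-blocks} hold, and let both $n \to \infty$ and $m \to \infty$. Then
$$\frac{Q}{N} = \frac{1}{B} \sum_{r=1}^B (\hat{\mu}_r - \bar{X})^2 \toP D(\mu)^2,$$
and the convergence holds in $L^2$ if $\ew(Y_{1,1}^4) < \infty$. If $D(\mu) > 0$, then $T^{Var}_{n,m} \toP \infty$ for every estimator with $\hat{\sigma}^2 = \mathcal{O}_P(1)$ and $P(\hat{\sigma}^2 > 0) \to 1$, in particular for $S^2$.
\end{theorem}

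\begin{proof}
Cut $(0,1]^2$ into the $B$ rectangles $\left(\frac{h-1}{b_n}, \frac{h}{b_n}\right] \times \left(\frac{k-1}{b_m}, \frac{k}{b_m}\right]$. Each contains the points $(i/n, j/m)$ of one block. Let $f$ and $e$ be the step functions whose values on a rectangle are the block averages of $\mu(i/n, j/m)$ and of $Y_{i,j}$, respectively. Then $Q/N = D(f+e)^2$, so
\begin{align}\label{eq-triangle}
  \left| \sqrt{Q/N} - D(\mu) \right| \leq \|f - \mu\| + \|e\|.
\end{align}
The diameter of the rectangles tends to $0$, so $f \to \mu$ at every continuity point of $\mu$ in $(0,1]^2$. Bounded convergence gives $\|f - \mu\| \to 0$. Together with $\ew(\|e\|^2) = \sigma^2/L \to 0$, this proves the convergence in probability.

If the fourth moment is finite, Jensen's inequality and the expansion of the fourth power of a block sum give
$$\ew(\|e\|^4) \leq \ew \int e^4 = \frac{L\, \ew(Y_{1,1}^4) + 3L(L-1)\sigma^4}{L^4} \longrightarrow 0.$$
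By~(\ref{eq-triangle}), $\sqrt{Q/N} \to D(\mu)$ in $L^4$, and hence $Q/N \to D(\mu)^2$ in $L^2$.

The divergence of the statistic follows from
$$T^{Var}_{n,m} = \frac{N}{\sqrt{2B}} \left( \frac{Q/N}{\hat{\sigma}^2} - \frac{B-1}{N} \right),$$
since $N/\sqrt{2B} \to \infty$ and $(B-1)/N \to 0$. The sample variance meets both conditions, because $(N-1)\,\ew(S^2) \leq N(\sup \mu^2 + \sigma^2)$ and $(N-1) S^2 \geq Q$.
\end{proof}

\section{Summary}\label{sec-summary}

For i.i.d.\ noise, the null distribution of the variance-based test follows from the identity~(\ref{eq-identity}), a second-moment calculation in one block, and the classical CLT. The kurtosis of the block sums, the Marcinkiewicz--Zygmund inequality and the conditions of Lyapunov and Lindeberg play no role. The standard normal limit holds under four moments for any variance estimator with error $o_P(B^{-1/2})$, and under two moments for the sample variance. With the sample variance and both sides of the grid growing, two moments also give consistency against every bounded, almost everywhere continuous mean function that is not constant almost everywhere. We have not treated dependent noise.

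\begin{thebibliography}{99}

\bibitem[Akritas and Arnold(2000)]{AA}
Akritas, M.G., Arnold, S., 2000. Asymptotics for analysis of variance when the number of levels is large. Journal of the American Statistical Association 95, 212--226.

\bibitem[Akritas and Papadatos(2004)]{AP}
Akritas, M.G., Papadatos, N., 2004. Heteroscedastic one-way ANOVA and lack-of-fit tests. Journal of the American Statistical Association 99, 368--382.

\bibitem[Bhansali et~al.(2007)]{BGK}
Bhansali, R.J., Giraitis, L., Kokoszka, P.S., 2007. Convergence of quadratic forms with nonvanishing diagonal. Statistics \& Probability Letters 77, 726--734.

\bibitem[Bickel and Freedman(1981)]{BF}
Bickel, P.J., Freedman, D.A., 1981. Some asymptotic theory for the bootstrap. The Annals of Statistics 9, 1196--1217.

\bibitem[Boos and Brownie(1995)]{boos}
Boos, D.D., Brownie, C., 1995. ANOVA and rank tests when the number of treatments is large. Statistics \& Probability Letters 23, 183--191.

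\bibitem[Chin(2026)]{chin}
Chin, C.W., 2026. A proof of the central limit theorem using the 2-Wasserstein metric. L'Enseignement Math\'ematique 72, 147--159.

\bibitem[de~Jong(1987)]{dejong}
de Jong, P., 1987. A central limit theorem for generalized quadratic forms. Probability Theory and Related Fields 75, 261--277.

\bibitem[G\"orz and Fried(2025)]{GF}
G\"orz, S., Fried, R., 2025. Detecting changes in the mean of spatial random fields on a regular grid. arXiv:2512.11599.

\bibitem[Johnson and Samworth(2005)]{JS}
Johnson, O., Samworth, R., 2005. Central limit theorem and convergence to stable laws in Mallows distance. Bernoulli 11, 829--845.

\bibitem[Mallows(1972)]{mallows}
Mallows, C.L., 1972. A note on asymptotic joint normality. The Annals of Mathematical Statistics 43, 508--515.

\bibitem[Schmidt(2024)]{schmidt}
Schmidt, S.K., 2024. Detecting changes in the trend function of heteroscedastic time series. Bernoulli 30, 2598--2622.

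\bibitem[van~der Vaart(1998)]{vdV}
van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.

\bibitem[Xia et~al.(2026)]{xia}
Xia, L., Feng, O.Y., Feng, Y., Xu, M., Samworth, R.J., 2026. Is the regression $F$-test doubly robust? arXiv:2609.39905.

\end{thebibliography}

\end{document}
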